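# A Sharp Lower Bound on the Penalty Exponent in Wasserstein Distributionally Robust Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite $p$, duality in $p$-Wasserstein distributionally robust optimization rests on the concavity of the robust loss in the $p$-th power of the radius. We determine how far this power can be lowered. Call $q$ *exact* for a nominal distribution if dualizing the radius constraint with the penalty $W_p^q$ leaves no gap, at any positive radius, for any Borel loss bounded below. For $p\in(1,\infty]$, on a complete separable geodesic space of upper box dimension $n\ge1$, we prove that every exact exponent of every nominal distribution satisfies
$$q\ \ge\ \frac{np+1}{n+p}.$$
The bound is attained by the uniform distribution on any convex body in $\mathbb R^n$ under any norm, and on any closed connected Riemannian manifold of nonnegative Ricci curvature. Equivalently, it is the smallest power of the Wasserstein distance from such a distribution that is convex under mixtures. For $p=\infty$ the threshold is the dimension. If the space is not compact, no exponent below $p$ is exact.

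## 1. Introduction

We study the worst-case expectation
$$
\mathcal L(\rho):=\sup_{\mathbb P\in\mathcal P(\mathcal X)}\big\{\mathbb E_{\mathbb P}[f]:\ W_p(\widehat{\mathbb P},\mathbb P)\le\rho\big\}.\tag{P}
$$
Here $(\mathcal X,d)$ is a metric space, $\widehat{\mathbb P}$ is a nominal distribution, $f$ is a loss, and $W_p$ is the Wasserstein distance of order $p\in(1,\infty]$. Raising the constraint to a power $q>0$ leaves the problem unchanged but changes its Lagrangian dual,
$$
\mathcal D_q(\rho):=\inf_{\lambda\ge0}\Big\{\lambda\rho^q+\sup_{\mathbb P:\,W_p(\widehat{\mathbb P},\mathbb P)<\infty}\big\{\mathbb E_{\mathbb P}[f]-\lambda W_p(\widehat{\mathbb P},\mathbb P)^q\big\}\Big\}.\tag{D}
$$
We call $q\in(0,\infty)$ **exact** for $\widehat{\mathbb P}$ if $\mathcal D_q(\rho)=\mathcal L(\rho)$ for every $\rho>0$ and every Borel loss that is bounded below.

Zhang, Yang and Gao [15] derive Wasserstein duality for finite $p$ from one fact: $\mathcal L$ is concave in $\rho^p$, so two Legendre transforms in the radius recover it. Thus $q=p$ is always exact. For $p=\infty$ they note that concavity can fail, and their analysis passes from the constrained problem to the penalized one but not back. This raises two questions. Is the robust loss more concave than their argument shows? Does some power of the radius restore the argument at $p=\infty$?

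On complete separable geodesic spaces, both answers are governed by
$$
q_p(N):=\frac{Np+1}{N+p},\qquad\text{with } q_\infty(N):=N\ \text{ and }\ q_p(\infty):=p .
$$
We prove that no nominal distribution on such a space of upper box dimension $n\ge1$ has an exact exponent below $q_p(n)$. We also prove that $q_p(N)$ is exact whenever the space is compact and $\widehat{\mathbb P}$ has the measure contraction property of dimension $N$. The two bounds meet for the uniform distribution on a convex body. For example, on the unit square the penalty $W_2^q$ is exact if and only if $q\ge5/4$, and $W_\infty^q$ is exact if and only if $q\ge2$.

Exactness of $q$ is equivalent to convexity of $\mathbb P\mapsto W_p(\widehat{\mathbb P},\mathbb P)^q$ under mixtures. The result therefore gives a sharp dimensional improvement of the classical convexity of $W_p^p$. To our knowledge, the threshold is new for finite $p$ and $n\ge2$. Table 1 lists the closest earlier results, which we discuss after the main proofs.

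**Table 1.** Exponents for which the robust loss is concave in $\rho^q$.

| | Order | Nominal measure | Conclusion |
|---|---|---|---|
| [2, 6, 15] | $p<\infty$ | arbitrary | $q\ge p$ suffices |
| [10, 12], as a statement about parallel sets | $p=\infty$ | Lebesgue measure on Euclidean $\mathbb R^n$ | $q\ge n$ suffices |
| Theorem 1 | $1<p\le\infty$ | arbitrary, on a geodesic space of dimension $n$ | $q\ge q_p(n)$ is necessary |
| Theorem 2 | $1<p\le\infty$ | measure contraction of dimension $N$, on a compact space | $q\ge q_p(N)$ suffices |

Section 2 proves the two main theorems. Section 3 examines the contraction hypothesis, and Section 4 gives examples. Section 5 treats the size of the gap, sensitivity, and data-driven nominal distributions. Section 6 concludes.

## 2. Model Formulation and Main Results

The main theorems are proved in this section. The two preparatory lemmas are proved in Appendix A.

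### 2.1. Main Assumptions

**Notations.** A *loss* is a Borel function $f:\mathcal X\to\mathbb R$ that is bounded below. We write $B(y,r)$ for an open ball. We write $\dim\mathcal X$ for the upper box dimension, which is $\infty$ if $\mathcal X$ is not totally bounded. A *test function* is a nonnegative $C^1$ function with compact support in $(0,\infty)$. For fixed $p$, the map $N\mapsto q_p(N)$ is an increasing bijection from $(0,\infty)$ onto $(1/p,p)$.

**Assumption 1.** $(\mathcal X,d)$ is a complete separable geodesic metric space with at least two points, $\widehat{\mathbb P}$ is a Borel probability measure on it, and $p\in(1,\infty]$.

This assumption is in force throughout. It implies $\dim\mathcal X\ge1$. For $p<\infty$ and $\lambda>0$, let
$$
\mathcal G(\lambda):=\mathbb E_{\widehat X\sim\widehat{\mathbb P}}\Big[\sup_{x\in\mathcal X}\{f(x)-\lambda d(\widehat X,x)^p\}\Big].
$$
We use the known duality [15, Theorem 1 and Example 2] in the following form: for $\lambda,\rho>0$,
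$$
\mathcal G(\lambda)=\sup_{r>0}\{\mathcal L(r)-\lambda r^p\},\qquad \mathcal L(\rho)=\inf_{\mu>0}\{\mu\rho^p+\mathcal G(\mu)\}.\tag{1}
$$

**Lemma 1.** *Fix a loss $f$ and $q>0$, and put $\ell(s):=\mathcal L(s^{1/q})$ for $s>0$.*

*(I) The function $s\mapsto\mathcal D_q(s^{1/q})$ is the least concave majorant of $\ell$. In particular, $\mathcal D_q=\mathcal L$ on $(0,\infty)$ if and only if $\ell$ is concave.*

*(II) Suppose that $q<p<\infty$ and $f$ is bounded, and put $\beta:=p/(p-q)$. Then $\ell$ is concave if and only if $H(\tau):=\mathcal G(\tau^{1-p/q})$ is concave on $(0,\infty)$. The latter holds if and only if $-\lambda^\beta\mathcal G'(\lambda)$ agrees almost everywhere with a nondecreasing function.*

For finite $p$, a direct calculation gives
$$
q=q_p(N)\quad\Longleftrightarrow\quad \beta=\frac{p(N+p)}{p^2-1}.\tag{2}
$$

**Lemma 2.** *The following are equivalent:*

*(I) $q$ is exact;*

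*(II) $\mathcal D_q=\mathcal L$ on $(0,\infty)$ for every bounded continuous loss;*

*(III) $\mathbb P\mapsto W_p(\widehat{\mathbb P},\mathbb P)^q$ is convex on $\mathcal P(\mathcal X)$.*

*If $q$ is exact, so is every larger exponent.*

Two geometric conditions appear in the results. For $y\in\mathcal X$, $E\subset\mathcal X$ and $t\in(0,1)$, define the contraction of $E$ towards $y$ by
$$
Z_t(y,E):=\{z:\ d(y,z)=t\,d(y,x)\ \text{and}\ d(z,x)=(1-t)\,d(y,x)\ \text{for some }x\in E\}.
$$
This set is compact when $\mathcal X$ and $E$ are.

**Bishop–Gromov condition $(\mathrm{BG}_N)$.** For every $y\in\mathcal X$, the function $r\mapsto r^{-N}\widehat{\mathbb P}(B(y,r))$ is nonincreasing on $(0,\infty)$.

**Measure contraction $(\mathrm{MC}_N)$.** The space $\mathcal X$ is compact, and $\widehat{\mathbb P}(Z_t(y,E))\ge t^N\widehat{\mathbb P}(E)$ for all $y\in\mathcal X$, $t\in(0,1)$ and compact $E$.

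For a fully supported measure on a compact space, $(\mathrm{MC}_N)$ follows from the property $\mathrm{MCP}(0,N)$ of Ohta [11]; see also Sturm [13].

### 2.2. Main Results and their Proofs

**Theorem 1 (Lower bound).** *Under Assumption 1, suppose that $q_p(N)$ is exact for some $N\in(0,\infty)$. Then $(\mathrm{BG}_N)$ holds, $\mathcal X$ is compact with $\dim\mathcal X\le N$, and $\widehat{\mathbb P}$ is atomless with full support. Consequently, every exact exponent of every nominal distribution satisfies*
$$q\ \ge\ q_p(\dim\mathcal X).$$

**Theorem 2 (Attainment).** *Under Assumption 1, suppose that $(\mathrm{MC}_N)$ holds for some $N\in[1,\infty)$. Then $q_p(N)$ is exact. Equivalently, $W_p(\widehat{\mathbb P},\cdot)^{q_p(N)}$ is convex.*

**Remark 1 (Duality and curvature).** The two theorems give
$$(\mathrm{MC}_N)\ \Longrightarrow\ q_p(N)\text{ is exact}\ \Longrightarrow\ (\mathrm{BG}_N),$$
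with the same $N$ throughout. Exactness thus lies between two standard consequences of nonnegative Ricci curvature in dimension $N$. ◇

**Remark 2 (The extremal loss).** Let $\widehat{\mathbb P}$ be uniform on a convex body in $\mathbb R^n$, and let $p<\infty$. For the indicator of an interior point, $\mathcal L(\rho)$ is proportional to $\rho^{np/(n+p)}$ at small radii. This yields only $q\ge np/(n+p)$. The sharp bound comes from the loss $(r-d(y,\cdot))_+^p$, for which the points of $B(y,r)$ near its boundary move only part of the way to the center. ◇

**Proof of Theorem 1.** Fix $y\in\mathcal X$, and let $S:=d(y,\widehat X)$ with $\widehat X\sim\widehat{\mathbb P}$. Steps 1 and 2 assume $p<\infty$.

*Step 1: a family of test losses.* For $r>0$, take $f(x)=(r-d(y,x))_+^p$. A move of length $u$ reduces the distance to $y$ by at most $u$. A move along a geodesic achieves this reduction when $u\le S$, and longer moves gain nothing. Hence
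$$
\mathcal G(\lambda)=\mathbb E\Big[\max_{0\le u\le S}\{(r-S+u)_+^p-\lambda u^p\}\Big].\tag{3}
$$
Let $\lambda=\kappa^{p-1}$ with $\kappa>1$. The derivative in $u$ has the sign of $(r-S+u)_+-\kappa u$, so the maximizer is
$$u_\kappa=\min\Big\{S,\ \frac{(r-S)_+}{\kappa-1}\Big\}.$$
The number $-\mathbb E[u_\kappa^p]$ is a subgradient of $\mathcal G$ at $\lambda$ and is continuous in $\kappa$. Therefore it equals $\mathcal G'(\lambda)$. As $\kappa\downarrow1$, the mean $\mathbb E[u_\kappa^p]$ increases to
$$J(r):=\mathbb E[S^p\mathbf 1\{S<r\}].$$

Put $\gamma:=p(N+p)/(p+1)$, which is $(p-1)\beta$ by (2). By Lemma 1, $\kappa^\gamma\,\mathbb E[u_\kappa^p]$ is nondecreasing in $\kappa$. Thus $\mathbb E[u_\kappa^p]\ge\kappa^{-\gamma}J(r)$, which we rewrite as
$$
\mathbb E\Big[\Big(S^p-\Big(\frac{r-S}{\kappa-1}\Big)^p\Big)\mathbf 1\{S<r<\kappa S\}\Big]\le(1-\kappa^{-\gamma})\,J(r).\tag{4}
$$

*Step 2: integration over $r$.* Let $\varphi$ be a test function. Integrate (4) against $\varphi(r)\,dr/r$, substitute $r=S(1+(\kappa-1)v)$ on the left, and divide by $\kappa-1$. This gives
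$$
\mathbb E\Big[S^p\int_0^1(1-v^p)\frac{\varphi\big(S(1+(\kappa-1)v)\big)}{1+(\kappa-1)v}\,dv\Big]\le\frac{1-\kappa^{-\gamma}}{\kappa-1}\int\varphi J\,\frac{dr}r .
$$
Let $\kappa\downarrow1$. Bounded convergence and $\int_0^1(1-v^p)\,dv=p/(p+1)$ give
$$
-\int\varphi'J\,dr=\mathbb E[S^p\varphi(S)]\le(N+p)\int\varphi J\,\frac{dr}r .
$$
Set $j(r):=r^{-N-p}J(r)$. Taking $\varphi=r^{-N-p}\psi$ shows that $\int j\psi'\ge0$ for every test function $\psi$. Since $j$ is left-continuous, it is nonincreasing.

For $0<S<r$ we have $1=S^pr^{-p}+pS^p\int_S^ru^{-p-1}du$. Taking expectations on this event yields
$$
\frac{\widehat{\mathbb P}(B(y,r))}{r^N}=\frac{\widehat{\mathbb P}(\{y\})}{r^N}+j(r)+p\int_0^1j(rv)\,v^{N-1}\,dv .
$$
Each term on the right is nonincreasing in $r$. This proves $(\mathrm{BG}_N)$.

*Step 3: the case $p=\infty$.* For $f=\mathbf 1_{\{y\}}$ we have $\mathcal L(\rho)=\widehat{\mathbb P}(S\le\rho)$. By Lemma 1 this is a nonnegative concave function of $\rho^N$, so its ratio to $\rho^N$ is nonincreasing. Taking left limits gives $(\mathrm{BG}_N)$.

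*Step 4: consequences of $(\mathrm{BG}_N)$.* Choose a ball $B(o,R)$ of mass at least $3/4$. If $D:=d(o,y)>R$, then $B(y,D-R)$ misses this ball and $B(y,D+R)$ contains it. Hence
$$\Big(\frac{D+R}{D-R}\Big)^N\ge3 .$$
This bounds $D$, so $\mathcal X$ is bounded.

It follows that $\widehat{\mathbb P}(B(y,r))\ge(r/\operatorname{diam}\mathcal X)^N$ for all $y$ and all $r\le\operatorname{diam}\mathcal X$. Thus $\widehat{\mathbb P}$ has full support, and at most $(\operatorname{diam}\mathcal X/r)^N$ balls of radius $r$ can be disjoint. So $\dim\mathcal X\le N$, and the complete space $\mathcal X$ is compact. Condition $(\mathrm{BG}_N)$ also excludes jumps of $r\mapsto\widehat{\mathbb P}(B(y,r))$. Spheres of positive radius are therefore null, and there are no atoms.

Finally, suppose that some $q<q_p(\dim\mathcal X)$ were exact. Choose $N\in(0,\dim\mathcal X)$ with $q_p(N)\ge q$. By Lemma 2, $q_p(N)$ is exact. Then $\dim\mathcal X\le N$, a contradiction. ∎

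**Proof of Theorem 2.** Steps 1–4 assume $p<\infty$, with $q=q_p(N)$ and $\beta$ as in (2).

*Step 1: reduction to finitely many destinations.* By Lemmas 1 and 2, it suffices to show that $H$ is concave for continuous $f$. Let $(y_i)$ be dense in $\mathcal X$, and put
$$
d_i(x):=d(x,y_i),\qquad\sigma_i(x,\lambda):=f(y_i)-\lambda d_i(x)^p,\qquad\mathcal G_k(\lambda):=\int\max_{i\le k}\sigma_i(x,\lambda)\,d\widehat{\mathbb P}(x).
$$
Then $\mathcal G_k\uparrow\mathcal G$ pointwise. It is therefore enough to prove that each function $\mathcal G_k(\tau^{1-p/q})$ is concave.

Fix $k$, and let $\iota(x,\lambda)$ be the least index that attains the maximum. Each cell $C_i(\lambda):=\{x:\iota(x,\lambda)=i\}$ is the intersection of an open set and a closed set, so it is $\sigma$-compact. Define
$$
w(x,\lambda):=d_{\iota(x,\lambda)}(x)^p,\qquad M(\lambda):=\int w(x,\lambda)\,d\widehat{\mathbb P}(x).
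$$
Then $-M(\lambda)$ is a subgradient of $\mathcal G_k$ at $\lambda$. The locally Lipschitz function $\mathcal G_k(\tau^{1-p/q})$ has derivative $(p/q-1)\lambda^\beta M(\lambda)$ almost everywhere, where $\lambda=\tau^{1-p/q}$ decreases in $\tau$. We must therefore show that $\lambda^\beta M(\lambda)$ agrees almost everywhere with a nondecreasing function.

*Step 2: contracting the cells.* For $t\in(0,1)$ and $a,b\ge0$, let
$$
e_t(a,b):=\frac1t\Big[(1-t)a^p+tb^p-\big((1-t)a+tb\big)^p\Big]\ \ge0 .
$$
Let $U_t$ be the Borel set of pairs $(z,\lambda)$ such that, with $i=\iota(z,\lambda)$,
$$
\sigma_i(z,\lambda)-\sigma_j(z,\lambda)<\lambda\,e_t\big(d_i(z),d_j(z)\big)\quad\text{for some }j\le k .
$$
These are the pairs at which the best destination wins by only a small margin. We claim that
$$
Z_t\big(y_i,C_i(t^{p-1}\lambda)\big)\subset\{z\in C_i(\lambda):\ (z,\lambda)\notin U_t\}.\tag{5}
$$

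Take $x\in C_i(t^{p-1}\lambda)$ and $z\in Z_t(y_i,\{x\})$. For any $j$, write $a=d_i(z)$ and $b=d_j(z)$. Then $d_i(x)=a/t$, and the triangle inequality gives $d_j(x)\le((1-t)a+tb)/t$. Hence
$$
\sigma_i(x,t^{p-1}\lambda)-\sigma_j(x,t^{p-1}\lambda)\ \le\ \sigma_i(z,\lambda)-\sigma_j(z,\lambda)-\lambda e_t(a,b).
$$
The left side is nonnegative, and it is positive when $j<i$. This proves (5).

Condition $(\mathrm{MC}_N)$ extends to $\sigma$-compact sets $E$ by taking increasing unions. Moreover,
$$Z_t(y_i,E\cap\{d_i>u\})=Z_t(y_i,E)\cap\{d_i>tu\}.$$
The layer-cake formula therefore gives
$$\int_{Z_t(y_i,E)}d_i^p\,d\widehat{\mathbb P}\ \ge\ t^{N+p}\int_Ed_i^p\,d\widehat{\mathbb P}.$$
Apply this to $E=C_i(t^{p-1}\lambda)$, sum over $i$, and use (5). We obtain
$$
\int w(z,\lambda)\mathbf 1_{U_t}(z,\lambda)\,d\widehat{\mathbb P}(z)\ \le\ M(\lambda)-t^{N+p}M(t^{p-1}\lambda).\tag{6}
$$

*Step 3: the cost left uncovered.* We bound the left side of (6) from below by integrating in $\lambda$ with $z$ fixed. Let $\varphi$ be a test function.

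The function $\lambda\mapsto\max_i\sigma_i(z,\lambda)$ is convex and piecewise affine, and $\iota(z,\cdot)$ is constant between its finitely many kinks. Consider a kink $\lambda_0>0$, with index $i$ on its left and $j$ on its right. Put
$$a=d_i(z),\qquad b=d_j(z),\qquad\Delta=a^p-b^p>0 .$$
Then $\sigma_i(z,\lambda)-\sigma_j(z,\lambda)=(\lambda_0-\lambda)\Delta$. For $t$ close to $1$, it follows that $(z,\lambda)\in U_t$ whenever $\lambda$ lies in
$$
\Big(\frac{\lambda_0}{1+e_t(a,b)/\Delta},\ \lambda_0\Big)\qquad\text{or}\qquad\Big(\lambda_0,\ \frac{\lambda_0}{1-e_t(b,a)/\Delta}\Big).
$$
On these intervals $w(z,\lambda)$ equals $a^p$ and $b^p$, respectively. As $t\uparrow1$,
$$\frac{e_t(a,b)}{1-t}\to e(a,b):=a^p-b^p-pb^{p-1}(a-b),$$
and likewise with $a$ and $b$ exchanged. The contribution of the two intervals to $(1-t)^{-1}\int\varphi\,w\,\mathbf 1_{U_t}\,d\lambda/\lambda$ therefore tends to $\varphi(\lambda_0)$ times
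$$
\frac{a^pe(a,b)+b^pe(b,a)}{\Delta}=\frac{\Delta^2-p(ab)^{p-1}(a-b)^2}{\Delta}\ \ge\ \Big(1-\frac1p\Big)\Delta .
$$
The inequality uses $\Delta\ge p(ab)^{(p-1)/2}(a-b)$. This is clear if $b=0$. Otherwise it is the inequality $\sinh(pu)\ge p\sinh u$ with $e^{2u}=a/b$.

Intervals from different kinks are disjoint when $t$ is close to $1$. The step function $w(z,\cdot)$ drops by $\Delta$ at each kink. Summing over the kinks gives
$$
\liminf_{t\uparrow1}\frac1{1-t}\int\varphi\,w\,\mathbf 1_{U_t}\frac{d\lambda}\lambda\ \ge\ \Big(1-\frac1p\Big)\sum_{\lambda_0}\varphi(\lambda_0)\Delta=\Big(1-\frac1p\Big)\int\varphi'(\lambda)\,w(z,\lambda)\,d\lambda.\tag{7}
$$

*Step 4: the differential inequality.* Integrate (6) against $\varphi(\lambda)\,d\lambda/\lambda$ and divide by $1-t$. On the left, apply Tonelli's theorem, Fatou's lemma in $z$, and (7). On the right, change variables in the second term. Since $M$ is bounded, we get
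$$
\begin{aligned}
\Big(1-\frac1p\Big)\int\varphi'M\,d\lambda&\le\lim_{t\uparrow1}\int M(\lambda)\,\frac{\varphi(\lambda)-t^{N+p}\varphi(t^{1-p}\lambda)}{1-t}\,\frac{d\lambda}\lambda\\
&=(N+p)\int\varphi M\,\frac{d\lambda}\lambda-(p-1)\int\varphi'M\,d\lambda .
\end{aligned}
$$
By (2), this says that $\int M(\varphi'-\beta\varphi/\lambda)\,d\lambda\le0$. Taking $\varphi=\lambda^\beta\psi$ gives $\int\lambda^\beta M\psi'\,d\lambda\le0$ for every test function $\psi$. This is the monotonicity required in Step 1.

*Step 5: the case $p=\infty$.* Since $N\ge1$, we have $q_p(N)\le N$ for every finite $p>1$. By the finite case and Lemma 2, each $W_p(\widehat{\mathbb P},\cdot)^N$ is convex. As $W_p\uparrow W_\infty$ [7], the function $W_\infty(\widehat{\mathbb P},\cdot)^N$ is convex too. ∎

We now relate these arguments to earlier work. The duality theorems of [2, 6, 15] penalize the transport cost $W_p^p$. Bartl, Drapeau and Tangpi [1] allow a convex function of that cost, which among powers means $q\ge p$. Chu [5] bounds the robust loss by concave majorants of the growth of $f$. Blanchet, Murthy and Zhang [3] obtain curvature properties of the dual from smoothness and convexity of the loss. Here the additional concavity comes from the nominal distribution and holds for all losses.

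In optimal transport, Carlier, Delalande and Mérigot [4] show that $W_2(\widehat{\mathbb P},\cdot)^2$ exceeds its tangents by a multiple of $W_2^6$, for densities bounded above and below on a convex body. That estimate quantifies convexity in a different way and does not identify which powers are convex.

The idea of contracting each cell towards its own center is due to Kneser [10]. His inequality implies that the volume of the $\rho$-neighborhood of a bounded Euclidean set is concave in $\rho^n$; see Stachó [12]. For uniform distributions on Euclidean convex bodies, the case $p=\infty$ of Theorem 2 is essentially this fact.

For finite $p$, contraction alone is not enough. Discarding the left side of (6) gives only $\beta=(N+p)/(p-1)$, and the sharp value requires Step 3. In smooth settings, second derivatives of $\mathcal G_k$ are integrals over cell interfaces [9]. Integrating in $\lambda$ replaces those integrals by the kinks of a function of one variable, so no smooth structure is needed.

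## 3. Discussion on the Contraction Property

For finite $p$, measure contraction is not necessary for an exponent below $p$ to be exact. The existence of such an exponent survives any change of density that is bounded above and below. The propositions in this section and in Section 5 are proved in Appendix B.

**Proposition 1.** *Let $q<p<\infty$ be exact for $\widehat{\mathbb P}$. Let $h\widehat{\mathbb P}$ be a probability measure with $0<h_0\le h\le h_1<\infty$. Then*
$$p-\frac{h_0}{h_1}(p-q)$$
*is exact for $h\widehat{\mathbb P}$.*

**Remark 3.** Consider the density on $[0,1]$ that equals $1/2$ on the left half and $3/2$ on the right half. Contracting $[1/2,1/(2t)]$ towards $0$ multiplies its mass by $t/3$. Letting $t\uparrow1$ shows that $(\mathrm{MC}_N)$ fails for every $N$. Nevertheless, Theorem 2 for the uniform distribution and Proposition 1 show that $(2p+1)/3$ is exact for every finite $p>1$. ◇

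## 4. Examples

In each of the following examples, the theorems determine all exact exponents.

**Example 1 (Convex body).** Let $\mathcal X\subset\mathbb R^n$ be compact and convex with nonempty interior, with the metric of any norm. Let $\widehat{\mathbb P}$ be uniform. Since $Z_t(y,E)\supset(1-t)y+tE$, condition $(\mathrm{MC}_n)$ holds. Hence
$$
W_p(\widehat{\mathbb P},\cdot)^q\text{ is convex}\iff q\text{ is exact}\iff q\ge q_p(n).
$$
No other nominal distribution on $\mathcal X$ has a smaller exact exponent.

For $n=1$ the threshold is $1$ for every $p$. This agrees with the known formula $W_p(\widehat{\mathbb P},\mathbb P)=\|F_{\mathbb P}-\mathrm{id}\|_{L^p}$ on $[0,1]$, where $F_{\mathbb P}$ is the distribution function; see, for example, [8]. ♣

**Example 2 (Nonnegative Ricci curvature).** On a closed connected $n$-dimensional Riemannian manifold with nonnegative Ricci curvature, the normalized volume satisfies $\mathrm{MCP}(0,n)$ [11]. Its exact exponents are therefore the numbers $q\ge q_p(n)$. This covers spheres and flat tori. ♣

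**Example 3 (Non-integer dimension).** Let $\widehat{\mathbb P}$ have density $Nx^{N-1}$ on $[0,1]$, for a real $N\ge1$. Since $(1-t)y+tx\ge tx$, condition $(\mathrm{MC}_N)$ holds. Condition $(\mathrm{BG}_{N'})$ fails at $y=0$ for every $N'<N$. The least exact exponent is thus $q_p(N)$, so every number in $[1,p)$ occurs as a threshold. ♣

**Example 4 (No improvement).** Suppose that $\widehat{\mathbb P}$ is empirical, or that $\mathcal X=\mathbb R^n$ and $\widehat{\mathbb P}$ is arbitrary, for instance Gaussian. By Theorem 1, no $q<p$ is exact. For finite $p$, the exponent in [15] is then the best possible. For $p=\infty$, no power is exact. ♣

## 5. Extensions

We now quantify the failure below the threshold and give two uses of exactness.

### 5.1. Size of the Gap

On a convex body, the gap below the threshold cannot be made small by a careful choice of density.

**Proposition 2.** *Let $\mathcal X\subset\mathbb R^n$ be a convex body with the metric of any norm, and let $0<q<q_p(n)$. There is $c>0$, depending only on $(n,p,q)$, with the following property. For every $\widehat{\mathbb P}$ with $\widehat{\mathbb P}(\partial\mathcal X)=0$, there are a loss with values in $[0,1]$ and a radius $\rho>0$ such that*
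$$\mathcal D_q(\rho)-\mathcal L(\rho)\ge c .$$

### 5.2. Sensitivity to the Radius and the Multiplier

For $q<p$ we do not claim a pointwise formula like $\mathcal G$ for the penalized problem. Exactness instead gives more information about the usual dual.

**Proposition 3.** *Let $q<p<\infty$ be exact, and let $f$ be a bounded loss.*

*(I) If $\rho>0$ and $\lambda$ attains the infimum in $\mathcal D_p(\rho)$, then for every $r>0$,*
$$\mathcal L(r)\le\mathcal L(\rho)+\frac pq\,\lambda\rho^{p-q}\,(r^q-\rho^q).$$

*(II) The function $\mathcal G$ is continuously differentiable on $(0,\infty)$. If $0<\lambda_1\le\lambda_2$ and $\mathbb P_i$ maximizes $\mathbb E_{\mathbb P}[f]-\lambda_iW_p(\widehat{\mathbb P},\mathbb P)^p$, then*
$$
W_p(\widehat{\mathbb P},\mathbb P_2)\le W_p(\widehat{\mathbb P},\mathbb P_1)\le\Big(\frac{\lambda_2}{\lambda_1}\Big)^{1/(p-q)}W_p(\widehat{\mathbb P},\mathbb P_2).
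$$

Part (I) sharpens the standard bound $\mathcal L(\rho)+\lambda(r^p-\rho^p)$. In Example 1 we may take $q\le n$, however large $p$ is. Part (II) shows that each positive multiplier determines a single radius, even for a discontinuous loss.

### 5.3. Data-Driven Nominal Distributions

Empirical distributions have no exact exponent below $p$. Their gap is nonetheless controlled when they are close to a distribution that has one.

**Proposition 4.** *Let $q\ge1$ be exact for a distribution $\mathbb P_0$, and suppose that $W_p(\widehat{\mathbb P},\mathbb P_0)\le\eta$. Then, for every loss and every $\rho>0$, the problems centered at $\widehat{\mathbb P}$ satisfy*
$$\mathcal L(\rho)\le\mathcal D_q(\rho)\le\mathcal L(\rho+2\eta).$$

## 6. Concluding Remarks

Under Assumption 1, no nominal distribution in dimension $n$ allows the Legendre argument of [15] to work for all losses with a power below $(np+1)/(n+p)$. Uniform distributions on convex bodies reach this power for every $p\in(1,\infty]$. For a general nominal distribution, we have placed exactness between $(\mathrm{MC}_N)$ and $(\mathrm{BG}_N)$. We leave open a geometric condition that is both necessary and sufficient.

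## Appendix A. Auxiliary Results

**Proof of Lemma 1.** (I) The inner supremum in (D) equals $\sup_{r\ge0}\{\mathcal L(r)-\lambda r^q\}$. Since $\mathcal L$ is nondecreasing, this is $\sup_{s>0}\{\ell(s)-\lambda s\}$. Thus $\mathcal D_q(s^{1/q})$ is the infimum of the affine majorants of $\ell$ with nonnegative slope. In particular, it is a concave majorant.

Any concave majorant of $\ell$ on $(0,\infty)$ is bounded below. It is therefore either identically $+\infty$, or finite and nondecreasing. In the second case it is the infimum of its supporting lines, which have nonnegative slope. In both cases it dominates $\mathcal D_q(s^{1/q})$.

(II) Let $\alpha=p/q>1$ and $K(s,\tau)=s^\alpha\tau^{1-\alpha}$. This is the perspective of $s\mapsto s^\alpha$, so it is jointly convex and homogeneous of degree one. By (1),
$$
H(\tau)=\sup_{s>0}\{\ell(s)-K(s,\tau)\},\qquad\ell(s)=\inf_{\tau>0}\{K(s,\tau)+H(\tau)\}.\tag{8}
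$$
If $\ell$ is concave, then $H$ is a partial supremum of a jointly concave function, so it is concave.

Conversely, let $H$ be concave. It is nondecreasing, so it is the infimum of its supporting lines $c+b\tau$, which have $b\ge0$. By homogeneity,
$$
\ell(s)=\inf_{(b,c)}\Big\{c+s\inf_{u>0}\big(K(1,u)+bu\big)\Big\}.
$$
This is an infimum of affine functions of $s$, so it is concave.

Finally, $H$ is locally Lipschitz, with $H'(\tau)=-(\alpha-1)\lambda^\beta\mathcal G'(\lambda)$ almost everywhere for $\lambda=\tau^{1-\alpha}$. Since $\lambda$ decreases in $\tau$, the last equivalence follows. ∎

**Proof of Lemma 2.** If (III) holds, mixing feasible distributions shows that $\ell$ is concave for every loss. Lemma 1 then gives (I). Clearly (I) implies (II).

Assume (II). Take $\mathbb P_0,\mathbb P_1$ at finite distance from $\widehat{\mathbb P}$, numbers $\rho_i>W_p(\widehat{\mathbb P},\mathbb P_i)$, and $t\in(0,1)$. Put $\mathbb P_t=(1-t)\mathbb P_0+t\mathbb P_1$ and $\rho^q=(1-t)\rho_0^q+t\rho_1^q$. For every bounded continuous $f$, Lemma 1 gives
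$$
\mathbb E_{\mathbb P_t}[f]\le(1-t)\mathcal L(\rho_0)+t\mathcal L(\rho_1)\le\mathcal L(\rho).
$$
The ball $\{\mathbb P:W_p(\widehat{\mathbb P},\mathbb P)\le\rho\}$ is convex and weakly closed. For finite $p$, this is because $W_p^p$ is convex and weakly lower semicontinuous [14]. For $p=\infty$, the ball is the intersection of the balls of finite order [7]. By the Hahn–Banach separation theorem, $\mathbb P_t$ belongs to the ball. Letting $\rho_i\downarrow W_p(\widehat{\mathbb P},\mathbb P_i)$ proves (III).

The last assertion holds because a nonnegative convex function remains convex when raised to a power of at least one. ∎

## Appendix B. Additional Proofs

**Proof of Proposition 1.** Let $f$ be bounded and continuous. Let $\mathcal G$ and $\widetilde{\mathcal G}$ be the dual functions for $\widehat{\mathbb P}$ and $h\widehat{\mathbb P}$. The criterion in Lemma 1(II) reads $\lambda\mathcal G''\le-\beta\mathcal G'$ in the sense of distributions.

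The integrand defining $\mathcal G$ is convex and nonincreasing in $\lambda$. Hence $h_1\mathcal G-\widetilde{\mathcal G}$ is convex and $\widetilde{\mathcal G}-h_0\mathcal G$ is nonincreasing. It follows that
$$
\lambda\widetilde{\mathcal G}''\le h_1\lambda\mathcal G''\le-h_1\beta\,\mathcal G'\le-\frac{h_1}{h_0}\beta\,\widetilde{\mathcal G}'.
$$
This is the criterion for the stated exponent, and Lemma 2 completes the proof. ∎

**Proof of Proposition 2.** We place copies of the test loss on a randomly shifted lattice. In the coordinates of an Auerbach basis, the unit ball contains the cross-polytope and lies in $[-1,1]^n$. It therefore fills a fraction $\theta\ge1/n!$ of this cube.

For small $r>0$, let $\xi$ be uniform on $[0,2r)^n$. Put
$$A=\mathcal X\cap(\xi+2r\mathbb Z^n),\qquad S(x)=d(x,A)/r .$$
The balls $B(y,r)$ with $y\in A$ are disjoint. If $B(x,r)\subset\mathcal X$, then $S(x)$ has density $\theta ns^{n-1}$ on $[0,1)$. The $\widehat{\mathbb P}$-mass of such points $x$ tends to $1$ as $r\downarrow0$.

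First let $p<\infty$, and take $f=(1-S)_+^p$. For $\lambda>1$, define
$$
\chi_\lambda(s)=\max_{0\le u\le s}\{(1-s+u)_+^p-\lambda u^p\},\qquad\mathcal G_0(\lambda)=\int_0^1\chi_\lambda(s)\,ns^{n-1}\,ds .
$$
The function $\chi_\lambda$ takes values in $[0,1]$ and vanishes on $[1,\infty)$. As in (3), we have $\mathcal G(r^{-p}\lambda)=\int\chi_\lambda(S)\,d\widehat{\mathbb P}$. Thus
$$\mathbb E_\xi\,\mathcal G(r^{-p}\lambda)\to\theta\,\mathcal G_0(\lambda)\qquad\text{as }r\downarrow0 .$$
The formula for $u_\kappa$ in the proof of Theorem 1 gives, as $\kappa\downarrow1$,
$$
-\mathcal G_0'(\kappa^{p-1})=\frac n{n+p}-\frac{np}{p+1}(\kappa-1)+o(\kappa-1).
$$
The hypothesis $q<q_p(n)$ means that $(p-1)\beta<p(n+p)/(p+1)$. Hence $-\lambda^\beta\mathcal G_0'(\lambda)$ lies below its limit at $1$ when $\lambda$ is slightly larger than $1$. So $\mathcal G_0(\tau^{1-p/q})$ is not concave on $(0,1)$. Being continuous, it violates some midpoint concavity inequality by an amount $\delta=\delta(n,p,q)>0$.

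Rescaling $\lambda$ rescales $\tau$ linearly. For small $r$ and some $\xi$, the function $H$ of the loss $f$ therefore violates a midpoint inequality by at least $\theta\delta/2$.

Suppose that $\mathcal D_q-\mathcal L\le\varepsilon$ on $(0,\infty)$. Replace $\ell$ by its least concave majorant in the first formula of (8). This produces a concave function between $H$ and $H+\varepsilon$, so $\varepsilon\ge\theta\delta/2$. We may take $c=\delta/(4\,n!)$.

For $p=\infty$, take $f=\mathbf 1_A$. For $t\in(0,1)$ we have $\mathcal L(tr)=\widehat{\mathbb P}(S\le t)$, whose mean tends to $\theta t^n$. Since $q<n$, this limit is strictly convex in $t^q$. The same midpoint argument now applies directly to $\ell$. ∎

**Proof of Proposition 3.** (I) The number $\lambda$ is a supergradient of $s\mapsto\mathcal L(s^{1/p})$ at $\rho^p$. By the chain rule, $(p/q)\lambda\rho^{p-q}$ lies between the one-sided derivatives of $\ell$ at $\rho^q$. Since $\ell$ is concave, it is a supergradient there.

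(II) At a kink of the convex function $\mathcal G$, the function $-\lambda^\beta\mathcal G'$ would jump down. Lemma 1 excludes this, so $\mathcal G$ is $C^1$. The number $-W_p(\widehat{\mathbb P},\mathbb P_i)^p$ is a subgradient of $\mathcal G$ at $\lambda_i$, so it equals $\mathcal G'(\lambda_i)$. The two inequalities now follow because $-\mathcal G'$ is nonincreasing and $-\lambda^\beta\mathcal G'$ is nondecreasing. ∎

**Proof of Proposition 4.** Let $\mathcal L_0$ be the robust loss centered at $\mathbb P_0$. The triangle inequality gives
$$\mathcal L(r)\le\mathcal L_0(r+\eta)\le\mathcal L(r+2\eta).$$
The map $s\mapsto(s^{1/q}+\eta)^q$ has the nonincreasing derivative $(1+\eta s^{-1/q})^{q-1}$, so it is concave. Since $\mathcal L_0$ is nondecreasing and concave in the $q$-th power of the radius, $s\mapsto\mathcal L_0(s^{1/q}+\eta)$ is a concave majorant of $\ell$. Lemma 1(I) gives $\mathcal L(\rho)\le\mathcal D_q(\rho)\le\mathcal L_0(\rho+\eta)$, and the claim follows. ∎
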